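# A WEYL LAW FOR THE SOLUTION OF INTEGRAL EQUATIONS WITH GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic convergence curve of GMRES for $u-\lambda Ku=f$, where $K$ is a scalar classical pseudodifferential operator of exact order $-m<0$ on a closed $d$-dimensional manifold. $K$ need not be normal or elliptic. Its principal symbol determines a compact star-shaped set $S$ in the plane, with Green function $g_S$. We prove that the logarithm of the relative residual after $l$ steps is at most
$$-\int_0^l g_S(t^{m/d}/\lambda)\,dt+o(l).$$
This holds uniformly in the right hand side, in all discretizations whose operator norm error is below $l^{-m/d}$ by a fixed power of $l$, and in all $\lambda$ for which the inverse is bounded by a fixed power of $l$. After an arbitrarily small smooth random perturbation of the kernel, the reverse inequality holds for any given right hand side. It holds almost surely for the continuous problem, and with high probability up to step $N^{1-\beta}$, for any fixed $\beta>0$, for the spectral Galerkin discretization with $N$ unknowns.

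**Key words.** integral equations, GMRES, mesh independence, superlinear convergence, principal symbol, logarithmic potential

**AMS subject classifications.** 65F10, 65J10, 65R20, 31A15

## 1. Introduction.

In this paper we find the mesh independent rate at which GMRES [19] converges for second-kind integral equations whose kernels have a classical singularity on the diagonal. Campbell, Ipsen, Kelley, Meyer, and Xue [7] proved that, for every $\rho>0$, one bound $M(\rho)\rho^l$ holds for all right hand sides and all sufficiently fine members of a collectively compact family of discretizations. Their theorem does not identify the common convergence curve or say how fine the mesh must be. Being an upper bound, it also does not show that different meshes converge equally fast.

The order of decay has been bounded through the growth of the resolvent [17], [15] and through singular values. Moret [16] proved for $A=I-K$ that
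$$\|r_l\|\le\|r_0\|\prod_{j\le l}s_j(K)\,s_j(A^{-1}).\tag{1.1}$$
Extensions and mesh independent estimates of this kind are in [1], [3], [8], [9]. Lower bounds for normal matrices with low rank perturbations are in [14]. Eigenvalues alone do not determine convergence [11], and perturbation estimates such as [20] compare two iterations only until the residual reaches the size of the perturbation.

The closest predecessor of our formula is the theorem of Beckermann and Kuijlaars [2]. Building on [18] and [6], they bounded the conjugate gradient error for sequences of positive definite matrices by an integral of Green functions of shrinking sets. We show that a formula of this type holds, and is sharp, for nonnormal integral operators, with the values of the symbol in place of the eigenvalues. We know of no earlier exact rate for this class. Our lower bound was suggested by the almost sure Weyl laws for eigenvalues in [12] and [4]. From them we take the idea of combining an upper bound on a subharmonic function with a lower bound at one point.

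### 1.1. GMRES.

Let $L$ be a bounded operator on a complex Hilbert space $H$ and let $A=I-\lambda L$ with $\lambda\ne0$. For an initial residual $r_0$ put $b=r_0/\|r_0\|$ and $\mathcal K_l=\operatorname{span}(b,Lb,\dots,L^{l-1}b)$. In exact arithmetic the $l$th residual satisfies
$$\|r_l\|/\|r_0\|=\operatorname{dist}\big(b,(L-z)\mathcal K_l\big),\qquad z=1/\lambda .$$

We express this distance through volumes. Let $s_j(X)$ be the distance from $X$ to the operators of rank less than $j$. If a subspace $V$ has orthonormal basis $v_1,\dots,v_l$, set $J(X,V)=\|Xv_1\wedge\dots\wedge Xv_l\|$. For $Y$ injective on $V$,
$$J(XY,V)=J(X,YV)\,J(Y,V),\qquad J(X,V)\le\prod_{j\le l}s_j(X).\tag{1.2}$$
The numbers $h_l=\operatorname{dist}(L^lb,\mathcal K_l)$ satisfy
$$h_1h_2\cdots h_l=\|b\wedge Lb\wedge\dots\wedge L^lb\|.\tag{1.3}$$
The right side is unchanged if each $L^jb$, $j\geq1$, is replaced by $(L-z)L^{j-1}b$. Hence, when $h_l>0$,
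$$\operatorname{dist}\big(b,(L-z)\mathcal K_l\big)=h_l/J(L-z,\mathcal K_l)\quad\text{for all }z\in\mathbb C.\tag{1.4}$$
If $h_l=0$ and $A$ is invertible, then $r_l=0$.

### 1.2. Motivating Examples.

The combined field equation for the Helmholtz problem on a smooth closed plane curve of length $\ell$, with coupling parameter $\varsigma>0$, has the form $u-Ku=f$. Here $K$ has order $-1$ and principal symbol $i\varsigma/|\xi|$, and is in general not normal. Up to a factor $e^{o(l)}$, (1.1) gives $(\varsigma\ell/\pi)^l/l!$. We will see that the mesh independent rate is $(\varsigma\ell/2\pi)^l/l!$.

The Volterra operator $Ku(x)=\int_0^xu(y)\,dy$ on $L^2(0,1)$ has no eigenvalues. Our bound nevertheless treats step $j$ as if the spectrum of $K$ were the segment $[-i/(2j),\,i/(2j)]$.

The Laplace single layer operator on the unit sphere has eigenvalues $1/(2n+1)$ of multiplicity $2n+1$. One root of the residual polynomial removes a whole eigenspace, so the residuals are $O(C^l/l!)$. Discretization can split these eigenvalues, which is why [7] uses characteristic rather than minimal polynomials. The mesh independent rate turns out to be only $C^l/\sqrt{l!}$. A matching lower bound therefore cannot hold for every unperturbed kernel.

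### 1.3. Main Results.

We work in an abstract setting and then verify it for pseudodifferential operators.

**Assumption 1.1.** *There are $\alpha,c,\delta>0$, an orthonormal basis $\{e_j\}_{j\ge1}$ of $H$, and numbers $\zeta_j$ of modulus one such that*

1. *the operator $D$ given by $De_j=\kappa_je_j$, $\kappa_j=(c/j)^\alpha\zeta_j$, satisfies $s_j(K-D)=O(j^{-\alpha-\delta})$;*
2. *the measures $n^{-1}\sum_{j\le n}\delta_{\zeta_j}$ converge weakly to a measure $\Theta$.*

Put $p=1/\alpha$. Let $S\ne\{0\}$ be compact and star-shaped about $0$. We write $\operatorname{cap}S$ for its logarithmic capacity, $\omega_S$ for its equilibrium measure, and $g_S$ for the Green function of its complement with pole at infinity, extended by zero on $S$. Lemma 2.5 shows that exactly one such set satisfies
$$\int\phi(z/|z|)\,|z|^p\,d\omega_S(z)=c\int\phi\,d\Theta\quad\text{for all continuous }\phi .\tag{1.5}$$
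For this set we define
$$\Psi_l(\lambda)=\int_0^lg_S(t^\alpha/\lambda)\,dt .$$

**THEOREM 1.1.** *Let Assumption 1.1 hold and let $\beta,M,\epsilon>0$. For all sufficiently large $l$ the following is true. If $\lambda\neq0$,*
$$\|L-K\|\le Ml^{-\alpha-\beta},\qquad\text{and}\qquad\|(I-\lambda L)^{-1}\|\le l^M,\tag{1.6}$$
*then for every $r_0$ the GMRES residual for $I-\lambda L$ satisfies*
$$\|r_l\|\le\exp\big(-\Psi_l(\lambda)+\epsilon l\big)\|r_0\|.\tag{1.7}$$

The second condition in (1.6) is automatic for large $l$ if $\lambda$ is fixed and $I-\lambda K$ is invertible.

For the lower bound we need a basis in which to perturb and discretize.

**Assumption 1.2.** *$\{\varphi_i\}$ is an orthonormal basis of $H$. The orthogonal projections $\Pi_N$ onto $\operatorname{span}(\varphi_1,\dots,\varphi_N)$ satisfy $\|(I-\Pi_N)X\|=O(N^{-\alpha})$ for $X=K,K^*,D,D^*$.*

Set $\Pi_\infty=I$. With $\xi_{ij}$ independent and uniform on the unit circle, let
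$$G=\sum_{i,j}w_{ij}\,\xi_{ij}\,(\cdot,\varphi_j)\varphi_i,\qquad w_{ij}=\exp(-\log^2i-\log^2j).$$

**THEOREM 1.2.** *Let Assumptions 1.1 and 1.2 hold, and let $f\ne0$, $\beta\in(0,1)$, and $\epsilon>0$. There are $C,\theta>0$ such that for every $\eta\in(0,1]$, $N\le\infty$, and $l_0\geq 1$ the following holds with probability at least $1-Cl_0^{-\theta}\log(2/\eta)$. The GMRES residuals for $I-\lambda\Pi_N(K+\eta G)\Pi_N$ with $r_0=\Pi_Nf$ satisfy*
$$\|r_l\|\ge\exp\big(-\Psi_l(\lambda)-\epsilon l\big)\|r_0\|\tag{1.8}$$
*for all $\lambda\ne0$ and all $l_0\le l\le N^{1-\beta}$.*

The operator $K+\eta G$ satisfies Assumption 1.1 with the same $D$, so Theorem 1.1 applies to these iterations as well. For fixed $\lambda$,
$$\Psi_l(\lambda)=\alpha\log l!-l\log(|\lambda|\operatorname{cap}S)+o(l).$$
Taking first $N=\infty$, and then $l_0=l$, $\eta=l^{-M-1}$, and $N$ large, gives the two parts of the next statement.

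**COROLLARY 1.3.** *Let Assumptions 1.1 and 1.2 hold.*

1. *Fix $r_0\ne0$ and $\eta\in(0,1]$. Almost surely, for every $\lambda\neq0$ such that $I-\lambda(K+\eta G)$ is invertible, its GMRES residuals satisfy*
$$\lim_{l\to\infty}\big((l!)^\alpha\|r_l\|\big)^{1/l}=|\lambda|\operatorname{cap}S.$$
2. *Theorem 1.1 is sharp for $K$ itself. Given $M,\epsilon>0$, for every large $l$ there are a finite rank $L$ with $\|L-K\|\le l^{-M}$ and an $r_0\neq0$ such that (1.8) holds for $I-\lambda L$ and all $\lambda\ne0$.*

**PROPOSITION 1.4.** *Let $K$ be a scalar classical pseudodifferential operator of order $-m<0$ on a closed Riemannian manifold $\Omega$ of dimension $d$, with principal symbol $a\not\equiv0$. Then Assumption 1.1 holds in $L^2(\Omega)$ with $\alpha=m/d$ and*
$$c\int\phi\,d\Theta=(2\pi)^{-d}\int_{|a|>1}\phi(a/|a|)\,dx\,d\xi .\tag{1.9}$$
*Assumption 1.2 holds for the eigenfunctions of the Laplacian, and $G$ then has a $C^\infty$ kernel.*

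Three solutions of (1.5) follow from the moments of the equilibrium measures of a segment and a disk. In each case $s=\operatorname{cap}S$.

| $\Theta$ | $S$ | $s^p$ |
|---|---|---|
| point mass at $\zeta$ | $[0,4s\zeta]$ | $c\,\Gamma(p+1)^2/\Gamma(2p+1)$ |
| equal masses at $\pm\zeta$ | $[-2s\zeta,2s\zeta]$ | $c\,\Gamma(p/2+1)^2/\Gamma(p+1)$ |
| uniform | disk of radius $s$ | $c$ |

The bound (1.1) always gives the value for the disk. The combined field equation is the first case, with $p=1$ and $c=\varsigma\ell/\pi$. The Volterra operator differs by rank one from a normal operator with eigenvalues $1/(i\pi(2n+1))$, $n\in\mathbb Z$. It is therefore the second case, with $p=1$ and $c=1/\pi$.

The theorems are uniform in $\lambda$. When $l$ is proportional to $|\lambda|^p$ and (1.6) holds, they give the leading term of the whole convergence curve, including a plateau that lasts until $l^\alpha/\lambda$ leaves $S$. For a fixed nonsingular perturbed problem they give two-sided mesh independence. With high probability, the discrete and continuous residuals agree to a factor $e^{2\epsilon l}$ until both are smaller than $\exp(-N^{1-\beta})$, although the operators agree only to order $N^{-\alpha}$.

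Passing to a uniformly equivalent scalar product changes relative residuals by a bounded factor and does not affect the results. We do require convergence in norm. A Nyström matrix is covered only if, viewed as an operator on $H$, it satisfies (1.6), so our results do not contain the theorem of [7]. We obtain no rate for the $o(l)$ term.

We prove Theorem 1.1 in § 2, Theorem 1.2 in § 3, and Proposition 1.4 in § 4.

## 2. Proof of Theorem 1.1.

In § 2.1 we show that the logarithm of the denominator in (1.4) is close to a logarithmic potential. In § 2.2 we solve the resulting extremal problem, and in § 2.3 we combine the two.

Fix $C_0$ and $\delta\in(0,1]$. Let $\mathcal A_k$ be the set of bounded operators $L$ with
$$s_j(L-D)\le C_0\,j^{-\alpha-\delta}\quad\text{for }1\le j\le k .$$
For suitable $C_0$ and $\delta$, the first condition in (1.6) implies $L\in\mathcal A_l$. The constants $C$ and $\theta\in(0,1)$ may change from line to line, but never depend on $k$, $L\in\mathcal A_k$, $b$, or $z$.

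### 2.1. Consequences of Assumption 1.1.

At step $k$ we rescale by setting
$$T=k^\alpha L,\qquad y_j=k^\alpha\kappa_j,\qquad \hat h_k=k^{\alpha k}h_k,\qquad J_k(z)=J(T-z,\mathcal K_k).$$
If $h_k>0$, then (1.4) gives
$$\frac{\|r_k\|}{\|r_0\|}=\frac{\hat h_k}{J_k(k^\alpha/\lambda)},\qquad \hat h_k\le J_k(z)\ \text{ for all }z .\tag{2.1}$$
Since $|y_j|=(ck/j)^\alpha$,
$$C^{-1}|y_j|^{1+p}/k\le|y_j|-|y_{j+1}|\le C|y_{j+1}|^{1+p}/k .\tag{2.2}$$

The measures $\sigma_k=k^{-1}\sum_j\delta_{y_j}$ converge vaguely on $\mathbb C\setminus\{0\}$ to $\sigma$, the image of $dt\times\Theta$ under $(t,\zeta)\mapsto(c/t)^\alpha\zeta$, $t>0$. Let $\mathcal M$ be the set of probability measures $\nu$ on $\mathbb C$ with $\nu\le\sigma$ off the origin. We write
$$U_\nu(z)=\int\log|z-w|\,d\nu(w),\qquad U^\tau_\nu(z)=\int\log\max(|z-w|,\tau)\,d\nu(w).$$
Thus $U_\nu^\tau(z)$ is the mean of $U_\nu$ over the circle of radius $\tau$ about $z$.

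The first lemma removes nonnormality from the problem. It rests on the fact that a Krylov space is invariant up to one dimension.

**LEMMA 2.1.** *Let $k$ be large, $L\in\mathcal A_k$, and $h_k>0$. Let $Q$ be the orthogonal projection onto $\mathcal K_k$, and define the probability measure*
$$\nu_k=k^{-1}\sum_j\|Qe_j\|^2\delta_{y_j}\le\sigma_k .$$
*Put $\tau=k^{-\delta/2}$ and $\rho_k=k^{-\delta/(4+4p)}$. For $|z|\ge\rho_k$,*
$$-Ck^{1-\theta}\log\big(2+\|(T-z)^{-1}\|\big)\le\log J_k(z)-kU^\tau_{\nu_k}(z)\le Ck^{1-\theta}.$$
*The right inequality does not require $T-z$ to be invertible.*

*Proof.* Let $Be_j=(y_j-z)e_j$ if $|y_j-z|\ge\tau$, and $Be_j=\tau e_j$ otherwise. Then $\|B^{-1}\|\le1/\tau$ and $\operatorname{tr}(Q\log|B|)=kU^\tau_{\nu_k}(z)$. By (2.2), the second case occurs for at most $1+C\tau k\rho_k^{-1-p}\le Ck^{1-\delta/4}$ indices.

Write $T-z=B+Y$, so that $\|Y\|\le Ck^\alpha$. For $j=\lceil k^{1-\delta/(4\alpha+4\delta)}\rceil$ we have $s_j(k^\alpha(L-D))\le C_0k^{-3\delta/4}$. Hence each of $B^{-1}Y$ and $YB^{-1}$ has norm at most $Ck^{\alpha+1}$, and each is the sum of an operator of rank at most $Ck^{1-\theta}$ and one of norm at most $Ck^{-\delta/4}$.

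It follows that all but $Ck^{1-\theta}$ of the numbers $s_j(I+B^{-1}Y)$ are at most $1+Ck^{-\delta/4}$. When $T-z$ is invertible, the same holds for
$$(I+YB^{-1})^{-1}=B(T-z)^{-1}=I-Y(T-z)^{-1}.$$
By (1.2), for every subspace $V$ of dimension $k$,
$$\begin{aligned}\log J(B^{-1}(T-z),V)&\le Ck^{1-\theta},\\ \log J(B(T-z)^{-1},V)&\le Ck^{1-\theta}\log\big(2+\|(T-z)^{-1}\|\big).\end{aligned}\tag{2.3}$$

Let $Q_V$ be the orthogonal projection onto $V$. Jensen's inequality gives $\log(|B|^{\pm2}v,v)\ge\pm2(\log|B|\,v,v)$ for unit vectors $v$. Summing over an orthonormal eigenbasis of the compression of $|B|^{\pm2}$ to $V$, we get
$$\log J(B^{\pm1},V)\ge\pm\operatorname{tr}(Q_V\log|B|).\tag{2.4}$$

Now take $V=(T-z)\mathcal K_k$. By (1.2),
$$J_k(z)=\frac{J(B,\mathcal K_k)}{J(B(T-z)^{-1},V)}=\frac{J(B^{-1}(T-z),\mathcal K_k)}{J(B^{-1},V)} .$$
The first quotient, with (2.3) and (2.4), gives the lower bound. The second gives
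$$\log J_k(z)\le\operatorname{tr}(Q_V\log|B|)+Ck^{1-\theta}.$$
Both $V$ and $\mathcal K_k$ have codimension one in $\mathcal K_{k+1}$, so $Q_V-Q$ is a difference of two rank one orthogonal projections. Replacing $Q_V$ by $Q$ therefore changes the trace by at most
$$\log(\|B\|\|B^{-1}\|)\le\log(1+Ck^\alpha/\tau)\le C\log k.\qquad\square$$

**LEMMA 2.2.** *For $\nu\in\mathcal M$, the function $U_\nu$ is subharmonic, is finite and continuous off the origin, and satisfies $U_\nu(z)-\log|z|\to0$ at infinity. Every sequence of probability measures $\nu_k\le\sigma_k$, $k\to\infty$, has a subsequence that converges weakly to some $\nu\in\mathcal M$. Along it, if $k^{-2}\le\tau_k\to0$, then $U^{\tau_k}_{\nu_k}\to U_\nu$ uniformly on $\{|z|\ge\rho\}$ for each $\rho>0$.*

*Proof.* Both $\sigma_k$ and $\sigma$ give mass at most $cr^{-p}$ to $\{|w|>r\}$. This yields tightness and uniform integrability of $\log^+|w|$.

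For $|z|\ge\rho$ and $t\le1/2$, the set $\{w:|1-w/z|<t\}$ has $\sigma$-mass at most $C_\rho t$ and $\sigma_k$-mass at most $C_\rho t+1/k$. The latter mass is zero if $|z|>2|y_1|$. Integrating in $dt/t$ shows that, for fixed $s\le1/2$,
$$U^{\tau_k}_{\nu_k}(z)-\log|z|=\int\log\max(|1-w/z|,s)\,d\nu_k(w)+O\big(s+k^{-1}\log k\big).$$
The same formula holds for $U_\nu$, with error $O(s)$. The truncated integrals are continuous functions of $1/z$ on the closed disk of radius $1/\rho$, vanish at its center, and converge uniformly on it. Let $k\to\infty$ and then $s\to0$. $\square$

### 2.2. The Set $S$.

Fix $\gamma\in(0,1)$ and put $q_k=\lceil2k^{1+\gamma}\rceil$. Among $y_1,\dots,y_{q_k}$ choose Fekete points $x_0,\dots,x_k$, that is, $k+1$ points that maximize the product of their mutual distances. Let
$$P_i(z)=\prod_{n\ne i}(z-x_n),\qquad t_k=\min_i|P_i(x_i)| .$$
Let $P$ be a $P_i$ that attains the minimum, and let $\mu_k\le\sigma_k$ put mass $1/k$ at each zero of $P$. Maximality gives
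$$|P(y_j)|\le t_k\quad\text{for }j\le q_k .\tag{2.5}$$
If $x_i$ is the Fekete point nearest to $z$, the partial fraction expansion
$$\frac1{P_i(z)}=\sum_n\frac{z-x_i}{(z-x_n)P_n(x_n)}$$
shows that $|P_i(z)|\ge t_k/(k+1)$. The polynomials $P_i$ and $P$ differ in at most one zero. So for $\tau\ge k^{-2}$ and all $z$,
$$kU^\tau_{\mu_k}(z)\ge\log t_k-C\log k .\tag{2.6}$$

**LEMMA 2.3.** *There is $\rho_*>0$ such that, for large $k$ and $|y_{q_k}|\le\rho\le\rho_*$,*
$$\max_{|z|\le\rho}|P(z)|\le t_k\exp(Ck\rho^\theta).$$

*Proof.* Let $P^*$ be the monic polynomial whose zeros are the moduli of the zeros of $P$. Then $|P^*(|y_j|)|\le t_k$ for $j\le q_k$, and $|P(z)|\le|P^*(-\rho)|$ for $|z|\le\rho$.

Put $r=\rho^{1/(1+p)}$. A point of $[\rho,r]$ at which $|P^*|>t_k$ lies in an interval $(|y_{j+1}|,|y_j|)$ that contains a critical point of $P^*$. There are fewer than $k$ such intervals, and by (2.2) each has length at most $C\rho/k$. Thus $|P^*|\le t_k$ on $[-\rho,r]$ outside a set of relative measure $s\le C\rho^{p/(1+p)}$.

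The Remez inequality [5, Theorem 5.1.1] bounds $|P^*|$ on the whole interval by $t_k$ times the Chebyshev polynomial of degree $k$ at $(1+s)/(1-s)$. For $s\le1/2$ this is at most $t_k\exp(Ck\sqrt s)$. $\square$

**LEMMA 2.4.** *The finite limit $F=\lim k^{-1}\log t_k$ exists, and there is $\mu\in\mathcal M$ such that*
$$\Phi=U_\mu-F\ \text{ is continuous},\quad\Phi\ge\Phi(0)=0,\quad\mu=\sigma\text{ off }S:=\{\Phi=0\}.\tag{2.7}$$
*If $\nu\in\mathcal M$ and $F_\nu:=\inf U_\nu>-\infty$, then $U_\nu-F_\nu\ge\Phi$ and $F_\nu\le F$. Moreover $F_\nu=F$ only for $\nu=\mu$. Only one pair $(\mu,F)$ satisfies (2.7).*

*Proof.* Pass to a subsequence along which $\mu_k\to\mu$ and $k^{-1}\log t_k\to F\in[-\infty,\infty]$. We use Lemma 2.2 with $\tau_k=k^{-2}$. By (2.6), $U_\mu\ge F$ off the origin.

Since $\sigma$ has infinite mass, $\sigma-\mu\neq0$. Any $x\ne0$ in its support is a limit of points $y_j$, $j\le q_k$, that are not zeros of $P$. At these points $kU^{\tau_k}_{\mu_k}=\log|P|$ by (2.2), so (2.5) gives $U_\mu(x)\le F$. Hence $F$ is finite and $\Phi(x)=0$. Lemma 2.3 gives $\Phi(z)\le C|z|^\theta$ for small $z\ne0$, and subharmonicity then gives $\Phi(0)=0$. This proves (2.7).

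The rest of the proof uses only (2.7). The set $S$ is compact, and its complement is connected by the maximum principle. Consider $u=\Phi-(U_\nu-F_\nu)\le\Phi$. It is subharmonic off $S$, because $\mu=\sigma\ge\nu$ there. It tends to $F_\nu-F$ at infinity, so it extends subharmonically to that point. The maximum principle gives $u\le0$, and in particular $F_\nu\le F$.

If $F_\nu=F$, then $u$ attains its maximum at infinity and so vanishes off $S$. The maximum principle for $U_\nu$ on the sets $\{\Phi<s\}$, $s\to0$, gives $U_\nu=F$ on $S$. Thus $U_\nu=U_\mu$ and $\nu=\mu$.

Applying this to two pairs that satisfy (2.7) shows that they coincide. Therefore $F$ does not depend on the subsequence. $\square$

**LEMMA 2.5.** *The set $S$ in (2.7) is the unique compact star-shaped set that satisfies (1.5), and*
$$\Phi(z)=\int_0^1g_S(t^\alpha z)\,dt,\qquad\Psi_l(\lambda)=l\,\Phi(l^\alpha/\lambda).$$

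*Proof.* Put $\Phi_t(z)=t\Phi(t^\alpha z)$ and $S_t=t^{-\alpha}S$. By the homogeneity of $\sigma$, the Riesz measure of $\Phi_t$ is at most $\sigma$ off the origin and equals $\sigma$ off $S_t$.

For $s<t$, the function $\Phi_t-\Phi_s$ is therefore superharmonic off $S_s$ and nonnegative on $S_s$. It equals $(t-s)\log|z|+O(1)$ at infinity, so it is nonnegative everywhere. Hence $S_t\subset S_s$ and $S$ is star-shaped. Also $S\neq\{0\}$, since $S$ carries $\sigma-\mu$.

The same function is subharmonic off $S_t$ and vanishes on $S_t$. The maximum principle gives
$$(t-s)\,g_{S_s}\le\Phi_t-\Phi_s\le(t-s)\,g_{S_t}.$$
Since $\Phi_s\to0$ as $s\to0$, we get $\Phi_t=\int_0^tg_{S_s}\,ds$, which proves both formulas.

Taking Riesz measures and letting $t\to\infty$ gives $\sigma=\int_0^\infty\omega_{S_s}\,ds$. Both sides are homogeneous of the same degree, and evaluation on the sectors $\{|w|>1,\ w/|w|\in E\}$ shows that this identity is equivalent to (1.5).

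Conversely, let a compact star-shaped $S'$ satisfy (1.5), and put $\mu'=\int_0^1\omega_{S'_s}\,ds$. Then $\mu'\in\mathcal M$, and $\mu'=\sigma$ off $S'$. Its potential is a constant plus $\int_0^1g_{S'_s}\,ds$, and this integral vanishes exactly on $S'$. So $\mu'$ satisfies (2.7), and $S'=S$. $\square$

### 2.3. Completion of the Proof.

Suppose that (1.7) fails for a sequence of steps $k\to\infty$, operators $L_k\in\mathcal A_k$, initial residuals, and parameters $\lambda_k$. Then $h_k>0$. With $z_k=k^\alpha/\lambda_k$, (2.1) and Lemma 2.5 give
$$k^{-1}\log\hat h_k-k^{-1}\log J_k(z_k)+\Phi(z_k)>\epsilon .\tag{2.8}$$
Since $\hat h_k\le J_k(z_k)$, we have $\Phi(z_k)>\epsilon$, and so $|z_k|\ge\rho$ for some $\rho>0$. By (1.6), $\|(T-z_k)^{-1}\|\le k^M/\rho$.

Pass to a subsequence along which $\nu_k\to\nu\in\mathcal M$. Lemmas 2.1 and 2.2 give
$$k^{-1}\log J_k(z_k)=U_\nu(z_k)+o(1).$$
Applied at any fixed $z\neq0$, together with (2.1), they also give
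$$\limsup k^{-1}\log\hat h_k\le\inf_{z\ne0}U_\nu(z)=F_\nu .\tag{2.9}$$
If $F_\nu=-\infty$, this contradicts (2.8), because $\Phi-U_\nu$ is bounded on $\{|z|\ge\rho\}$. Otherwise the left side of (2.8) is at most $F_\nu-U_\nu(z_k)+\Phi(z_k)+o(1)$, which is at most $o(1)$ by Lemma 2.4. This again contradicts (2.8). $\square$

## 3. Proof of Theorem 1.2.

We first sharpen (2.9) to an inequality with a power saving. We then show that a normal operator nearly attains it, and use (1.3) to carry this property to the random operator. Throughout we take $\gamma=\beta/2$.

### 3.1. Two Lemmas.

**LEMMA 3.1.** *There are $C_1$ and $\theta_1\in(0,1)$ such that $\hat h_k\le t_k\exp(C_1k^{1-\theta_1})$ for all $k\ge1$, all $L\in\mathcal A_k$, and all unit vectors $b$.*

*Proof.* Since $h_k\le\|L\|^k$, we may assume that $k$ is large and $h_k>0$. Take $\tau$, $\rho_k$, and $\nu_k$ from Lemma 2.1, and put $\rho=\max(\rho_k,|y_{q_k}|)\le Ck^{-\theta}$. Let $Z$ be the union of $\{|z|\le\rho\}$ and the closed disks of radius $\tau$ about those $y_j$ that are not zeros of $P$. This set is compact.

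At each zero of $P$, the mass of $\mu_k$ is at least that of $\nu_k$. So the continuous function $U^\tau_{\mu_k}-U^\tau_{\nu_k}$ is subharmonic off $Z$. It vanishes at infinity, and hence is nonnegative at some $z\in\partial Z$. By (2.1) and Lemma 2.1,
$$\log\hat h_k\le kU^\tau_{\mu_k}(z)+Ck^{1-\theta}.$$

If $|z|\le2\rho$, Lemma 2.3 completes the proof. Otherwise $z$ is within $\tau$ of some $y_j$ with $|y_j|>\rho$ and $0<|P(y_j)|\le t_k$. By (2.2),
$$|y_j-y_i|\ge\min(|i-j|,k)\,\rho^{1+p}/(Ck).$$
Therefore
$$kU^\tau_{\mu_k}(z)\le\log|P(y_j)|+\sum_{P(x)=0}\frac{\tau}{|y_j-x|}\le\log t_k+Ck^{1-\delta/4}\log k.\qquad\square$$

**LEMMA 3.2.** *Let $v$ be plurisuperharmonic on $\mathbb C^s$ and nonnegative on the closed unit polydisk. Let $\sum_i|x_i|\le1/4$, $t\ge1$, and $e^{-t}\le r_i\le1$. Then the mean of $v$ over the torus with radii $r_i$ is at most $5t\,v(x)$.*

*Proof.* Let $\bar v(r)$ be the mean over the torus with all radii equal to $r$. The Poisson inequality in each variable gives
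$$v(x)\ge\bar v(1/2)\prod_i\frac{1-2|x_i|}{1+2|x_i|}\ge\bar v(1/2)/3 .$$
The function $\bar v$ is concave in $\log r$ and $\bar v(1)\ge0$, so $\bar v(e^{-t})\le t\,\bar v(1/2)/\log2$. Increasing a radius does not increase the mean. $\square$

### 3.2. The Expected Deficit.

Let $L=\Pi_N(K+\eta G)\Pi_N$ and $b=\Pi_Nf/\|\Pi_Nf\|$. For an operator $X$ define
$$v_n(X)=\sum_{k=1}^n\big(\log t_k+C_1k^{1-\theta_1}-\log\hat h_k(X)\big),\tag{3.1}$$
where $\hat h_k(X)$ is formed from $X$ and $b$. By Lemma 3.1, each term is nonnegative for $X\in\mathcal A_n$. By (1.3), $v_n$ is plurisuperharmonic on every finite dimensional affine space of operators.

We choose $C_0$ so large and $\delta$ so small that all operators at which $v_n$ is evaluated below lie in $\mathcal A_n$. The estimates in the next proof show that this can be done independently of $n$, $N$, $\eta$, and the $\xi_{ij}$.

**LEMMA 3.3.** *For large $n$ and $N\ge n^{1+\beta}$,*
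$$\mathbb E\,v_n(L)\le Cn^{2-\theta_1}(\log n)^3\log(2/\eta).$$

*Proof.* Put $q=q_n$ and $R=\min(N,n^{M_1})$, where $M_1\ge2$ is a large fixed integer. Then
$$\|K-\Pi_RK\Pi_R\|\le Cn^{-\alpha-\alpha\beta}.$$
The operator $L'=L-\Pi_RL\Pi_R$ does not involve the $\xi_{ij}$ with $i,j\le R$, and we condition on it. It is either zero or of norm $O(n^{-\alpha M_1})$, so we may assume $\|L'\|\le q^{-\alpha-4}$.

*A normal operator on the range of $\Pi_R$.* Every $x\in\operatorname{span}(e_1,\dots,e_q)$ equals $Dx'$ with $\|x'\|\le Cq^\alpha\|x\|$. By Assumption 1.2,
$$\|(I-\Pi_R)x\|\le Cn^{-\alpha\beta/2}\|x\|.$$
The polar decomposition of $\Pi_R$ on this span gives an isometry $W$ into the range of $\Pi_R$ with $\|Wx-x\|\le Cn^{-\alpha\beta/2}\|x\|$.

Choose a unitary $U$ on that range, with $\operatorname{rank}(U-I)\le2$, that maps $q^{-1/2}\sum_{j\le q}We_j$ to $\Pi_Rb/\|\Pi_Rb\|$. Put
$$e_j'=UWe_j,\qquad D_1=\sum_{j\le q}\kappa_j(\cdot,e'_j)e'_j .$$
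For large $n$ we have $|(b,e'_j)|=\|\Pi_Rb\|/\sqrt q\ge1/(2\sqrt q)$. Also, for $j>4$,
$$s_j(D_1-D)\le C\big(n^{-\alpha\beta/2}j^{-\alpha}+q^{-\alpha}\big).$$

*The deficit of $X_1=D_1+L'$.* The eigenvalues $0,\kappa_1,\dots,\kappa_q$ of the normal operator $D_1$ are separated by at least $q^{-1-\alpha}/C$. Hence $X_1$ has an eigenvalue $\kappa'_j$ within $\|L'\|$ of each $\kappa_j$, $j\le q$, and $X_1^*$ has a corresponding unit eigenvector within $Cq^{-3}$ of $e'_j$. For every polynomial $\pi$ it follows that
$$\|\pi(X_1)b\|\ge\max_{j\le q}|\pi(\kappa'_j)|/(4\sqrt q).$$

A monic $\pi$ of degree $k\le n$ satisfies $\sum_i\pi(x_i)/P_i(x_i)=1$, so $\max_i|\pi(x_i)|\ge t_k/(k+1)$. Replacing each Fekete point $k^\alpha\kappa_j$ by $k^\alpha\kappa'_j$ changes each mutual distance by a factor $1+O(q^{-3})$, and so changes this bound by a bounded factor. Thus $\hat h_k(X_1)\ge t_k/(Cn\sqrt q)$ for $k\le n$, and
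$$v_n(X_1)\le Cn^{2-\theta_1}.$$

*Shrinking the perturbation.* Put $X_0=\Pi_RK\Pi_R+L'$ and $E=D_1-\Pi_RK\Pi_R$, so that $X_1=X_0+E$. The operators $X_0+4\zeta E$, $|\zeta|\le1$, lie in $\mathcal A_n$. Apply Lemma 3.2 to $\zeta\mapsto v_n(X_0+4\zeta E)$ at $x=1/4$. For any fixed $M_2\geq1$ we obtain $\zeta_0$ with $|\zeta_0|=n^{-M_2}$ and
$$v_n(X_0+\zeta_0E)\le Cn^{2-\theta_1}\log n .$$

*Passing to the random perturbation.* Put $d_{ij}=\max(\eta w_{ij},\,n^{-\alpha-1}/R)$ and
$$X(x)=X_0+\sum_{i,j\le R}d_{ij}x_{ij}(\cdot,\varphi_j)\varphi_i .$$
On the unit polydisk, the sum is an operator of norm at most $n^{-\alpha-1}$ plus one whose entries are bounded by $w_{ij}$. So $X(x)\in\mathcal A_n$ there.

Since $E=\Pi_RE\Pi_R$, for large $M_2$ we have $X_0+\zeta_0E=X(x)$ with $\sum|x_{ij}|\le1/4$. The operator $L$ is the value of $X$ at a uniformly distributed point of the torus with radii $\eta w_{ij}/d_{ij}$. These radii lie in $[\eta e^{-2\log^2R},1]$. Lemma 3.2 with $t=\log(1/\eta)+2\log^2R$ gives the result. $\square$

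### 3.3. Completion of the Proof.

By enlarging $C$ we may assume that $l_0$ is large. If $l_0\le n\le4N^{1-\beta}$, then $N\ge n^{1+\beta}$. By Lemma 3.3, Markov's inequality, and a geometric sum, with probability at least $1-Cl_0^{-\theta_1/3}\log(2/\eta)$ we have
$$v_n(L)\le n^{2-\theta_1/2}$$
for every power of two $n$ in this range. Assume that this event occurs.

Given $l_0\le l\le N^{1-\beta}$, choose such an $n$ in $[2l,4l)$. The terms of (3.1) are nonnegative, so one of those with $l\le k\le l+l^{1-\theta_1/4}$ is at most $Cl^{1-\theta_1/4}$. For this $k$ we have $h_k\le\|L\|^{k-l}h_l$ and $k\log k-l\log l=o(l)$. Since $k^{-1}\log t_k\to F$,
$$l^{-1}\log\hat h_l\ge F-\epsilon_l ,\tag{3.2}$$
where $\epsilon_l\to0$ is deterministic and independent of $N$ and $\eta$.

We claim that for large $l$, every $L\in\mathcal A_l$ and $b$ that satisfy (3.2) also satisfy
$$l^{-1}\log J_l(z)\le F+\Phi(z)+\epsilon/2\quad\text{for all }z .\tag{3.3}$$
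Otherwise take a sequence of counterexamples with $l\to\infty$ and $\nu_l\to\nu$. By (2.9), which used no bound on the inverse, $F_\nu\ge F$. So $\nu=\mu$ by Lemma 2.4.

Choose $\rho>0$ so that $\Phi\le\epsilon/4$ on $\{|z|\le\rho\}$. Lemmas 2.1 and 2.2 give $l^{-1}\log J_l\le F+\Phi+o(1)$ uniformly on $\{|z|\ge\rho\}$. Since $\log J_l$ is subharmonic, $l^{-1}\log J_l\le F+\epsilon/4+o(1)$ on $\{|z|\le\rho\}$. This contradiction proves (3.3).

Finally, (2.1), (3.2), (3.3), and Lemma 2.5 give (1.8). $\square$

## 4. Proof of Proposition 1.4.

Let $\Lambda=(I-\Delta)^{1/2}$. Let $\langle\cdot\rangle$ denote the Liouville average over the cosphere bundle, and put $c_0=(2\pi)^{-d}\operatorname{vol}\{|\xi|<1\}$. We use two standard facts about a classical operator $B$ of order zero with principal symbol $b_0$.

1. The trace of $B$ on the spectral subspace $\{\Lambda<r\}$ is $c_0r^d\langle b_0\rangle+O(r^{d-1}\log r)$. The logarithm can be omitted for $B=I$ ([13, § 29.1], [21, Chapter 5]).
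2. If $B=B^*$ and $\phi\in C^\infty(\mathbb R)$, then $\phi(B)$ is a pseudodifferential operator of order zero with symbol $\phi(b_0)$ modulo order $-1$ [22].

Let $Q_n$ be the spectral projection of $\Lambda$ for $[n^2,(n+1)^2)$. For large $n$ its rank $N_n$ is comparable to $n^{2d-1}$. Write $|X|_n=N_n^{-1/2}\|XQ_n\|_{HS}$. By the first fact,
$$N_n^{-1}\operatorname{tr}(BQ_n)=\langle b_0\rangle+O(n^{-1/2}).\tag{4.1}$$

The commutator $[\Lambda,B]$ is bounded. So if a unit eigenfunction $\varphi$ has its eigenvalue in the $n$th interval, at distance $t$ from the ends, then $\|(I-Q_n)B\varphi\|\le C/(1+t)$. Each unit subinterval contains $O(n^{2d-2})$ eigenvalues. Therefore
$$|(I-Q_n)B|_n\le Cn^{-1/2}.\tag{4.2}$$

*Normal blocks.* Let $W=K\Lambda^m$, which has order zero and principal symbol $a_0=a|\xi|^m$. Let $X_n$ and $Y_n$ be the compressions of its real and imaginary parts to the range of $Q_n$. Since $[W,W^*]$ has order $-1$, (4.2) gives $|[X_n,Y_n]|_n\le Cn^{-1/2}$.

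We make $X_n$ and $Y_n$ commute by a standard device (compare [10]). Divide the real line into intervals of length $s=n^{-1/6}$ with a random offset. Form $X'_n$ by moving all eigenvalues of $X_n$ in each interval to one nonzero point of that interval. Form $Y'_n$ by deleting the entries of $Y_n$, in an eigenbasis of $X_n$, that connect different intervals.

An entry that connects eigenvalues $x$ and $x'$ is deleted with probability at most $|x-x'|/s$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,|Y_n-Y'_n|_n^2\le|Y_n|_n\,|[X_n,Y_n]|_n/s\le Cn^{-1/3}.$$
For suitable offsets, the matrices $Z_n=X'_n+iY'_n$ are thus normal, invertible, and uniformly bounded, and
$$|W-Z_n|_n+|W^*-Z_n^*|_n\le Cn^{-1/6}.\tag{4.3}$$

Let $D_0=\bigoplus_nn^{-2m}Z_n$. Then $|K-D_0|_n\le Cn^{-2m-1/6}$. Put $n'=n^{1+1/(12d)}$, and split $K-D_0$ according to the block on which it acts.

- The blocks below $n$ contribute rank $O(n^{2d})$.
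- The blocks from $n$ to $n'$ contribute Hilbert–Schmidt norm $O(n^{d-2m-1/12})$.
- The blocks above $n'$ contribute norm $O((n')^{-2m})$.

Taking $j$ to be a large multiple of $n^{2d}$, we obtain $s_j(K-D_0)=O(j^{-\alpha-\delta})$ for some $\delta>0$.

*The eigenvalues of $D_0$.* Apply (4.1) and (4.3) to the products $W^i(W^*)^j$. This shows that the eigenvalue distribution of $Z_n$ converges weakly to the distribution of $a_0$.

For the moduli we need a rate. By the second fact, (4.1) holds for $B=\phi(W^*W)$ and each smooth $\phi$. By the Banach–Steinhaus theorem, the constant in it is at most $C\|\phi\|_{C^r}$ for some fixed $r$. The spectral theorem for $W^*W$, applied to each eigenvector of $Z_n^*Z_n$, gives
$$|\phi(W^*W)-\phi(Z_n^*Z_n)|_n\le\|\phi'\|_\infty\,|W^*W-Z_n^*Z_n|_n .$$
Hence
$$\big|N_n^{-1}\operatorname{tr}\phi(Z_n^*Z_n)-\langle\phi(|a_0|^2)\rangle\big|\le Cn^{-1/6}\|\phi\|_{C^r}.$$
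Take for $\phi$ a step function smoothed on the scale of a small negative power of $n$. It follows that the distribution of the moduli of the eigenvalues of $Z_n$ is within Lévy distance $O(n^{-\theta})$ of the distribution of $|a_0|$.

We now count the eigenvalues of $D_0$ of modulus greater than a small number $s$. Only blocks with $n\le n_1=Cs^{-1/(2m)}$ contribute, and those with $n\le\sqrt{n_1}$ contribute $O(n_1^d)$. For bounded $x\ge0$,
$$\sum_{n:\ n^{-2m}x>s}N_n=c_0(x/s)^p+O(n_1^{2d-1}).$$
With the bound on the Lévy distance, the count is therefore $cs^{-p}(1+O(s^\theta))$, where $c=c_0\langle|a_0|^p\rangle>0$.

So the $j$th largest eigenvalue of $D_0$ has modulus $(c/j)^\alpha(1+O(j^{-\theta}))$. Define $D$ by changing this modulus to $(c/j)^\alpha$, keeping the eigenvector $e_j$ and the phase $\zeta_j$. Part 1 of Assumption 1.1 follows.

The same summation, with the weak convergence proved above, gives
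$$s^p\sum_{|\kappa_j|>s}\phi(\zeta_j)\to c_0\big\langle|a_0|^p\phi(a_0/|a_0|)\big\rangle\qquad(s\to0)$$
for continuous $\phi$. This is part 2 of the assumption, and in polar coordinates the limit is the right side of (1.9).

Finally, $D$ is block diagonal with blocks of norm $O(n^{-2m})$. Hence $\Lambda^mX$ is bounded for $X=K,K^*,D,D^*$, which gives Assumption 1.2. Every $C^r$ norm of $\varphi_i$ grows at most like a power of $i$, so the kernel of $G$ is smooth. $\square$
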